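# Counting Correct Guesses in Online Classification with Surrogate Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main result of Razawy, Masarotto, and van der Hoeven [2026], a parameter-free surrogate regret bound for the multiclass hinge loss under delayed feedback. The algorithm and all constants are unchanged. Their algorithm is a Perceptron with margin whose mistakes equal its updates minus its correct guesses. Novikoff's argument counts the updates, and the expected number of correct guesses is exactly the negative term in their bound. The proof needs no learning rate, no regret bound for gradient descent, and no case analysis of a surrogate gap. It also gives a high-probability bound and extends to bandit feedback and changing comparators. A variant covers the logistic loss.

## 1 Introduction

In online multiclass classification a learner holds a matrix $W_t\in\mathbb R^{K\times d}$ in each round $t=1,\dots,T$. It sees $x_t\in\mathbb R^d$ and outputs a prediction $y'_t$ of the label $y_t\in[K]$. Full information feedback reveals $y_t$, whereas bandit feedback reveals only whether $y'_t=y_t$.

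Feedback may be late. Let $\mathcal F_t\subseteq[t]$ be the rounds whose feedback arrives at the end of round $t$. Let $n_t=[t-1]\setminus\bigcup_{r<t}\mathcal F_r$ be the rounds still pending when $y'_t$ is chosen, and put
$$D=\max_t|n_t|,\qquad \delta_t=\sum_{s\in n_t}|\langle x_s,x_t\rangle| .$$
The examples and delays are arbitrary and fixed in advance. With $M_T=\sum_t\mathbb 1[y'_t\ne y_t]$, the surrogate regret is the amount by which $\mathbb E[M_T]$ exceeds the surrogate loss $\sum_t\ell_t(U)$ of a comparator $U$.

Razawy, Masarotto, and van der Hoeven [2026], henceforth RMV, give a tuning-free algorithm with hinge surrogate regret at most $K(1+2D)X^2\|U\|^2$ when $\|x_t\|\le X$. We take the data-dependent form of this guarantee, their Theorem B.1 together with Corollary 4, as their main theorem. Their proof has four stages:

1. Introduce the iterates $\eta W_t$ and show that the predictions do not depend on $\eta$.
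2. Apply the regret bound of online gradient descent (OGD) to an undelayed reference sequence.
3. Bound a per-round surrogate gap in five cases.
4. Optimize over $\eta$.

The surrogate gap mixes the probability of a mistake with the geometry of the updates. We keep the two apart by means of the identity
$$\text{mistakes}=\text{updates}-\text{correct predictions on update rounds}.\tag{1}$$
Under full information, the first term on the right involves no randomness and the second involves no comparator. Each can be handled in a few lines.

**A short proof for the multiclass hinge loss.** Theorem 3 is the main theorem of RMV at full strength. Appendix B.1 contains the whole proof and needs only the definitions of Section 3. It expands one square and applies Cauchy–Schwarz. Since (1) holds for every outcome of the learner's draws, we also obtain a high-probability bound (Corollary 4).

**Bandit feedback, changing comparators, and the logistic loss.** The same expansion yields the other multiclass guarantees listed in Table 1. For the logistic loss it also repairs a step in the original proofs. We do not treat the batch results of RMV.

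*Table 1: Results of RMV and their counterparts here. Rates omit $\|U\|$ and $X$.*

| Loss | Feedback | Worst-case rate | RMV | Here |
|---|---|---|---|---|
| hinge | full, delayed | $K(D+1)$ | Theorem B.1, Corollary 4 | **Theorem 3** |
| hinge | bandit, delayed | $K\sqrt T+KD$ | Theorem B.2, Corollary 5 | Theorem 5 |
| hinge, changing comparator | full | depends on the comparators | Corollary 6 | Theorem 6 |
| logistic | full, delayed | $D+1$ | Theorem 7 | Theorem 7 |
| logistic | bandit, delayed | $\sqrt{KT}+D$ | Theorem 8 | Theorem 7 |

**Organization.** Section 2 illustrates (1) with two classes. Section 3 treats the multiclass hinge loss and Section 4 the logistic loss. The proofs are in the appendices.

### 1.1 Further Related Work

Counting updates through the norm of their sum is the argument of Novikoff [1962]. For nonseparable data see Gentile and Warmuth [1998] and Mohri and Rostamizadeh [2013]; the latter's proof is the closest to our count. Beygelzimer et al. [2017] treat the multiclass Perceptron and powers of the hinge loss. Updating on correct predictions with a small margin is also classical [Krauth and Mézard, 1987]. We claim none of these tools as new. Our contribution is the observation that, with the last term of (1) retained, they give the bound of RMV exactly.

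The use of randomization to obtain constant surrogate regret is due to van der Hoeven [2020]. His surrogate gap analysis was developed by van der Hoeven et al. [2021] and Sakaue et al. [2024], who also prove high-probability bounds for their algorithms. We know of no earlier proof of Theorem 3 other than that of RMV.

Importance weighting for bandit classification goes back to Kakade et al. [2008]. Delays were added by Manwani and Agarwal [2022] and Shibukawa et al. [2025]. Splitting past updates into received and pending ones is standard for delayed gradient descent [Quanrud and Khashabi, 2015] and is used by RMV. The square we expand is also the algebra behind the OGD bound they cite.

**Notation.** Norms and inner products are Euclidean for vectors and Frobenius for matrices. We write $W^k$ for row $k$ of $W$, $e_k$ for a standard basis vector, and $(u)_+=\max\{u,0\}$. Throughout, $0<\|x_t\|\le X$. Zero inputs are excluded because the hinge algorithm of RMV would then sample from an empty set.

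## 2 Counting in Regret Analysis

As a warm-up, let $y_t\in\{-1,1\}$ and $W_t\in\mathbb R^d$, with $W_1=0$ and no delay. Write $z_t=y_t\langle W_t,x_t\rangle$ and $L_q(U)=\sum_t(1-y_t\langle U,x_t\rangle)_+^q$ for $q\ge1$.

Suppose the learner adds $y_tx_t$ to its weights on a set $I$ of rounds that includes every mistake. Let $H$ be the number of rounds in $I$ on which it is correct, so that $M_T=|I|-H$. Summing Bernoulli's inequality $1\le(1-u)_+^q+qu$ over $I$, with $u=y_t\langle U,x_t\rangle$, gives
$$M_T\le L_q(U)+q\|U\|\,\|W_{T+1}\|-H,\qquad\text{where}\quad \|W_{T+1}\|^2=\sum_{t\in I}\big(2z_t+\|x_t\|^2\big).\tag{2}$$

An update with $z_t\le-\|x_t\|^2$ cannot increase the norm. If the learner guesses on the other update rounds, it is right on half of them on average. Then $H$ grows linearly in the number of guesses, while the norm grows at most like its square root. This is why the surrogate regret stays bounded.

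**Proposition 1.** *Let $U\in\mathbb R^d$ and $q\ge1$.*

*(a) Suppose the learner updates when $z_t\le\|x_t\|^2$, flips a fair coin when $|\langle W_t,x_t\rangle|\le\|x_t\|^2$, and otherwise predicts $\operatorname{sign}\langle W_t,x_t\rangle$. Let $N$ be the number of flips and $S$ the sum of $\|x_t\|^2$ over them. Then*
$$\mathbb E[M_T]\le L_q(U)+q\|U\|\sqrt{3S}-N/2 .$$

*(b) Suppose the learner updates when $z_t<1$ and always predicts $\operatorname{sign}\langle W_t,x_t\rangle$, with $\operatorname{sign}0=-1$. Let $S'$ be the sum of $\|x_t\|^2$ over the rounds whose update changes this sign. Then*
$$M_T\le L_q(U)+q\|U\|\sqrt{S'}+\tfrac{q^2}{4}(2+X^2)\|U\|^2 .$$

Part (a) is Theorem A.1 of RMV, and part (b) implies their Theorem 1 for $1\le q\le2$. Appendix A gives the proofs and shows that their Theorem 1 and Corollary 2 fail as stated for large $q$. The rest of this paper does not use this section.

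## 3 Multiclass Hinge Loss

The margin of label $k$ is $m_t(W,k)=\langle W^k,x_t\rangle-\max_{j\ne k}\langle W^j,x_t\rangle$. We analyze Algorithm 3 of RMV, writing $v_t$ for their $-g_t$.

> **Algorithm 1** (exploration rate $\gamma$, thresholds $\beta_t>0$). Start with $W_1=0$. In round $t$:
>
> 1. Let $y_t^\star$ maximize $m_t(W_t,\cdot)$. Set $a_t=\mathbb 1[m_t(W_t,y_t^\star)\le\beta_t]$ and $\mathcal U_t=\{k:m_t(W_t,k)>-\beta_t\}$.
> 2. With probability $\gamma$, *explore* by predicting uniformly from $[K]$. Otherwise predict $y_t^\star$ if $a_t=0$, and uniformly from $\mathcal U_t$ if $a_t=1$.
> 3. Set $W_{t+1}=W_t+\sum_{s\in\mathcal F_t}\rho_sv_s$, where
> $$v_s=b_s(e_{y_s}-e_{k_s})x_s^\top,\qquad b_s=\mathbb 1[a_s=1\text{ or }y_s^\star\ne y_s],\qquad k_s\in\arg\max_{k\ne y_s}\langle W_s^k,x_s\rangle .$$
>
> With full information, $\gamma=0$ and $\rho_s=1$. With bandit feedback, $\rho_s=\mathbb 1[y'_s=y_s]/\pi_s$, where $\pi_s$ is the probability that step 2 gave to $y_s$.

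As in RMV, the comparator is charged only on update rounds:
$$\ell_t(U)=b_t\,\big(1-m_t(U,y_t)\big)_+ .$$
The bounds below therefore also hold for the ordinary multiclass hinge loss, which is at least as large.

We describe each round by the margin $z_t=m_t(W_t,y_t)$ of the true label. Define
$$I=\{t:z_t\le\beta_t\},\qquad J=\{t:-\beta_t<z_t\le\beta_t\},\qquad A_T=\sum_{t\in J}\frac1{|\mathcal U_t|},\qquad B_T=\sum_{t\in J}\beta_t .$$
Since $z_1=0$, both sums are positive.

**Lemma 2.** *We have $b_t=\mathbb 1[t\in I]$ and $a_t\mathbb 1[y_t\in\mathcal U_t]=\mathbb 1[t\in J]$. Given $W_t$ and that it does not explore, Algorithm 1 errs in round $t$ with probability*
$$\mathbb 1[t\in I]-\frac{\mathbb 1[t\in J]}{|\mathcal U_t|}.$$

Thus Algorithm 1 is a Perceptron with margin $\beta_t$. It makes $|I|$ updates under full information, and on average it guesses correctly on $A_T$ of those rounds.

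### 3.1 Delayed Full Information Feedback

**Theorem 3 (Main theorem).** *With full information and $\beta_t=\|x_t\|^2+2\delta_t$, Algorithm 1 satisfies, for every $U\in\mathbb R^{K\times d}$,*
$$\mathbb E[M_T]\le\sum_{t=1}^T\ell_t(U)+2\|U\|\sqrt{B_T}-A_T .$$

By Lemma 2, $A_T$ and $B_T$ are the quantities that RMV denote by the same symbols. The AM–GM inequality gives
$$2\|U\|\sqrt{B_T}-A_T\;=\;\inf_{\eta>0}\Big\{\frac{\|U\|^2}{2\eta}+2\eta B_T-A_T\Big\}\;\le\;\min\Big\{2\|U\|\sqrt{B_T},\ \frac{B_T}{A_T}\|U\|^2\Big\}.$$
The middle expression is the bound of their Theorem B.1, and the last is that of their Corollary 4. Comparing the two sums term by term gives $B_T/A_T\le K(1+2D)X^2$.

The number of correct guesses is the only random quantity in the proof, so a tail bound follows directly.

**Corollary 4.** *In the setting of Theorem 3, let $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, simultaneously for all $U$,*
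$$M_T\le\sum_{t=1}^T\ell_t(U)+\frac{2B_T}{A_T}\|U\|^2+\ln\frac1\varepsilon .$$

### 3.2 Delayed Bandit Feedback

In expectation, importance weights change only the diagonal terms of the expanded square. The cost of delay is therefore not multiplied by $1/\gamma$.

**Theorem 5.** *With bandit feedback, $\gamma\in(0,1)$ and $\beta_t=\frac K\gamma\|x_t\|^2+2\delta_t$, Algorithm 1 satisfies, for every $U$,*
$$\mathbb E[M_T]\le\mathbb E\Big[\sum_{t=1}^T\ell_t(U)\Big]+\|U\|\sqrt{2\,\mathbb E[B'_T]}-\mathbb E[A_T]+\gamma\frac{K-1}{K}T,$$
*where $B'_T=\sum_{t\in J}\big[\big(\frac K\gamma+\frac{|\mathcal U_t|}{1-\gamma}\big)\|x_t\|^2+4\delta_t\big]$.*

This is Theorem B.2 of RMV, with the random sums placed inside expectations as at the end of their proof. The two middle terms total at most $\|U\|^2\,\mathbb E[B'_T]/(2\,\mathbb E[A_T])$, which corresponds to their Corollary 5.

For $\gamma\le\frac12$ we have $B'_T\le K(K/\gamma+2K+4D)X^2A_T$. If $\|U\|\le R$ and $\gamma=\min\big\{\frac12,KXR\sqrt{K/(2(K-1)T)}\big\}$, the surrogate regret is therefore at most
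$$XR\sqrt{2K(K-1)T}+2K(K+D)X^2R^2 .$$

### 3.3 Dynamic Surrogate Regret

**Theorem 6.** *Assume full information, $D=0$ and $\beta_t=2\|x_t\|^2$. For any matrices $U_1,\dots,U_T,\bar U$, let $C=\|\bar U\|^2+\sum_t\|U_t-\bar U\|^2$. Then Algorithm 1 satisfies*
$$\mathbb E[M_T]\le\sum_{t=1}^T\ell_t(U_t)+2\sqrt{CB_T}-A_T .$$

The two bounds in Corollary 6 of RMV follow from $2\sqrt{CB_T}-A_T\le CB_T/A_T$ and from $B_T\le2X^2\sum_ta_t$.

## 4 Logistic Loss

In this section $\lambda=\ln2$ and
$$\ell_t(W)=-\log_2\frac{\exp\langle W^{y_t},x_t\rangle}{\sum_k\exp\langle W^k,x_t\rangle}.$$
Let $\sigma_t$ be the softmax distribution of the scores $W_tx_t$. Put $\kappa=1$ with full information, and $\kappa=K/\gamma$ for $\gamma\in(0,1]$ with bandit feedback. The following is Algorithm 4 of RMV.

> **Algorithm 2** (learning rate $\eta$). Run Algorithm 1 with three changes.
>
> 1. Use $\beta_t=\frac{2\eta\kappa}{\lambda}\|x_t\|^2+\frac{2\eta}{\lambda^2}\delta_t$.
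> 2. When $a_t=1$, sample from $\sigma_t$ instead of from $\mathcal U_t$.
> 3. Use $v_t=-\eta\nabla\ell_t(W_t)=\frac\eta\lambda(e_{y_t}-\sigma_t)x_t^\top$.

Every round now has a nonzero $v_t$, so we replace the count (1) by convexity and a surrogate gap inequality in the manner of van der Hoeven [2020]. One argument covers both kinds of feedback.

**Theorem 7.** *With $\eta=\frac{\lambda(1-\lambda)}{(\kappa+2D)X^2}$, Algorithm 2 satisfies, for every $U$,*
$$\mathbb E[M_T]\le\sum_{t=1}^T\ell_t(U)+\frac{(\kappa+2D)X^2\|U\|^2}{2\lambda(1-\lambda)}+\gamma T .$$
*With bandit feedback, $\|U\|\le R$ and $\gamma=\min\big\{1,RX\sqrt{K/(2\lambda(1-\lambda)T)}\big\}$, the surrogate regret is at most*
$$RX\sqrt{\frac{2KT}{\lambda(1-\lambda)}}+\frac{DX^2R^2}{\lambda(1-\lambda)} .$$

The case $\gamma=0$, $\kappa=1$ is Theorem 7 of RMV. The second statement is their Theorem 8 without its additional $O(KX^2R^2)$ term.

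## References

A. Beygelzimer, F. Orabona, and C. Zhang. Efficient online bandit multiclass learning with $\tilde O(\sqrt T)$ regret. In *ICML*, 2017.

Y. Freund and R. E. Schapire. Large margin classification using the perceptron algorithm. *Machine Learning*, 37(3):277–296, 1999.

C. Gentile and M. K. Warmuth. Linear hinge loss and average margin. In *NeurIPS*, 1998.

S. M. Kakade, S. Shalev-Shwartz, and A. Tewari. Efficient bandit algorithms for online multiclass prediction. In *ICML*, 2008.

W. Krauth and M. Mézard. Learning algorithms with optimal stability in neural networks. *Journal of Physics A*, 20:L745–L752, 1987.

N. Manwani and M. Agarwal. Delaytron: Efficient learning of multiclass classifiers with delayed bandit feedbacks. arXiv:2205.08234, 2022.

M. Mohri and A. Rostamizadeh. Perceptron mistake bounds. arXiv:1305.0208, 2013.

A. B. J. Novikoff. On convergence proofs on perceptrons. In *Symposium on the Mathematical Theory of Automata*, 1962.

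K. Quanrud and D. Khashabi. Online learning with adversarial delays. In *NeurIPS*, 2015.

A. Razawy, V. Masarotto, and D. van der Hoeven. Improved algorithms for online classification with surrogate losses. In *NeurIPS*, 2026.

S. Sakaue, H. Bao, T. Tsuchiya, and T. Oki. Online structured prediction with Fenchel–Young losses and improved surrogate regret for online multiclass classification with logistic loss. In *COLT*, 2024.

Y. Shibukawa, T. Tsuchiya, S. Sakaue, and K. Yamanishi. Bandit and delayed feedback in online structured prediction. In *NeurIPS*, 2025.

D. van der Hoeven. Exploiting the surrogate gap in online multiclass classification. In *NeurIPS*, 2020.

D. van der Hoeven, F. Fusco, and N. Cesa-Bianchi. Beyond bandit feedback in online multiclass classification. In *NeurIPS*, 2021.

## A Details of Counting in Regret Analysis (Section 2)

*Proof of Proposition 1.* (a) In the sum in (2), a coin flip contributes at most $3\|x_t\|^2$, and any other update contributes a negative amount. Hence $\|W_{T+1}\|^2\le3S$. Every flip is an update and the other updates are mistakes, so $\mathbb E[H]=N/2$.

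(b) A mistake has $z_t\le0$, so it contributes at most $\|x_t\|^2$. If its update leaves the sign unchanged, then also $z_t+\|x_t\|^2\le0$, and it contributes at most $0$. A correct update round contributes at most $2+X^2$. Hence $\|W_{T+1}\|\le\sqrt{S'}+\sqrt{(2+X^2)H}$. Insert this in (2) and use $c\sqrt H-H\le c^2/4$. ∎

**Remark A.1 (Large powers).** Theorem 1 and Corollary 2 of RMV state their $\|U\|^2$ terms with a factor $q$, where Proposition 1 gives a factor of order $q^2$. The linear versions fail for large $q$.

For their Corollary 2, take $T=d=1$, $x_1=y_1=1$, $U=0.1$ and $q=20$. Then $\mathbb E[M_T]=\frac12$, but the claimed bound is $0.9^{20}+0.3<0.43$.

For their Theorem 1, take $x_1=(-1,0)$, $y_1=-1$, $x_2=(-\frac12,\frac14)$, $y_2=1$, $U=(1,6)/1000$ and $q=2000$. Then $M_T=1$ and $S'=0$, but the claimed bound is $2\cdot0.999^{2000}+0.148<0.42$.

Their main theorem concerns $q=1$ and is unaffected.

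## B Details of Multiclass Hinge Loss (Section 3)

### B.1 Details of Section 3.1: Proof of the Main Theorem

*Proof of Lemma 2.* The margins of two distinct labels sum to at most $0$. A label with margin above $\beta_t$ is therefore $y_t^\star$ and is the only member of $\mathcal U_t$. So $b_t=0$ exactly when $z_t>\beta_t$, and the prediction is then correct.

It also follows that $\mathcal U_t=\{y_t^\star\}$ when $a_t=0$. Thus $a_t\mathbb 1[y_t\in\mathcal U_t]=b_t\mathbb 1[y_t\in\mathcal U_t]=\mathbb 1[t\in J]$. Moreover, the prediction is uniform on $\mathcal U_t$ for either value of $a_t$. For $t\in I$ it is therefore correct with probability $\mathbb 1[t\in J]/|\mathcal U_t|$. ∎

**Theorem 3 (restated).** *With full information and $\beta_t=\|x_t\|^2+2\delta_t$, every $U$ satisfies $\mathbb E[M_T]\le\sum_t\ell_t(U)+2\|U\|\sqrt{B_T}-A_T$.*

*Proof.* The iterates do not depend on the learner's draws, so Lemma 2 gives
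$$\mathbb E[M_T]=|I|-A_T.\tag{3}$$

Let $V=\sum_tv_t$. For $t\in I$ we have $m_t(U,y_t)\le\langle U^{y_t}-U^{k_t},x_t\rangle=\langle U,v_t\rangle$, and hence $1\le\ell_t(U)+\langle U,v_t\rangle$. Summing over $I$,
$$|I|\le\sum_t\ell_t(U)+\langle U,V\rangle.\tag{4}$$

Each earlier update is either part of $W_t$ or pending, so $\sum_{s<t}v_s=W_t+\sum_{s\in n_t}v_s$. Expanding the square,
$$\tfrac12\|V\|^2=\sum_t\Big(\langle W_t,v_t\rangle+\tfrac12\|v_t\|^2+\sum_{s\in n_t}\langle v_s,v_t\rangle\Big).\tag{5}$$
The summand vanishes for $t\notin I$. For $t\in I$ its three terms are $z_t$, $\|x_t\|^2$, and at most $2\delta_t$, because each $e_{y_s}-e_{k_s}$ has norm $\sqrt2$. Since $z_t+\beta_t$ is at most $2\beta_t$ on $J$ and at most $0$ on $I\setminus J$,
$$\tfrac12\|V\|^2\le\sum_{t\in I}(z_t+\beta_t)\le2B_T.\tag{6}$$
By Cauchy–Schwarz, $\langle U,V\rangle\le2\|U\|\sqrt{B_T}$. Combining this with (3) and (4) proves the theorem. ∎

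*Proof of Corollary 4.* We have $M_T=|I|-H$, where $H$ is a sum of independent Bernoulli variables and $\mathbb E[H]=A_T$. Thus
$$\mathbb E[e^{-H}]\le e^{-(1-1/e)A_T}\le e^{-A_T/2}.$$
By Markov's inequality, $H\ge A_T/2-\ln(1/\varepsilon)$ with probability at least $1-\varepsilon$. The bound on $|I|$ from (4) and (6) is deterministic and holds for all $U$. Finally, $2\|U\|\sqrt{B_T}-A_T/2\le2B_T\|U\|^2/A_T$. ∎

### B.2 Details of Section 3.2

**Lemma B.1.** *For either algorithm with bandit feedback, $V=\sum_t\rho_tv_t$ satisfies $\mathbb E[V]=\mathbb E[\sum_tv_t]$ and*
$$\tfrac12\mathbb E\|V\|^2=\mathbb E\sum_t\Big(\langle W_t,v_t\rangle+\frac{\|v_t\|^2}{2\pi_t}+\sum_{s\in n_t}\langle v_s,v_t\rangle\Big).\tag{7}$$

*Proof.* Generate $y'_t$ from $W_t$ and a seed $\xi_t$, with the seeds independent. Then $v_t$ and $\pi_t$ are functions of $W_t$, and $\rho_t$ is a function of $(W_t,\xi_t)$. Averaging over $\xi_t$ turns $\rho_t$ into $1$ and $\rho_t^2$ into $1/\pi_t$. This gives the first claim.

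Identity (5) holds with every $v_t$ replaced by $\rho_tv_t$. Averaging its $t$-th summand over $\xi_t$ gives (7), except that the cross terms are $\rho_s\langle v_s,v_t\rangle$.

Fix $s\in n_t$. Each of $W_1,\dots,W_t$ is a sum of earlier terms $\rho_rv_r$ with $r\ne s$. By induction, none of these matrices depends on $\xi_s$. Neither does $\langle v_s,v_t\rangle$, so averaging over $\xi_s$ removes $\rho_s$. ∎

*Proof of Theorem 5.* Lemma 2 and $|I|\ge A_T$ give
$$\mathbb E[M_T]\le\mathbb E\big[|I|-A_T\big]+\gamma\tfrac{K-1}KT.$$
By the argument for (4) and the first claim of Lemma B.1,
$$\mathbb E|I|\le\mathbb E\sum_t\ell_t(U)+\langle U,\mathbb E V\rangle\le\mathbb E\sum_t\ell_t(U)+\|U\|\sqrt{\mathbb E\|V\|^2}.$$

The summand of (7) vanishes outside $I$ and is at most $z_t+\|x_t\|^2/\pi_t+2\delta_t$ on $I$. On $I\setminus J$ this is at most $z_t+\beta_t\le0$, because $\pi_t\ge\gamma/K$. On $J$ it is at most the corresponding summand of $B'_T$, because $z_t\le\beta_t$ and $\pi_t\ge(1-\gamma)/|\mathcal U_t|$. Hence $\mathbb E\|V\|^2\le2\,\mathbb E[B'_T]$. ∎

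### B.3 Details of Section 3.3

The next proof in effect gives each round its own extra coordinates, a device of Freund and Schapire [1999].

*Proof of Theorem 6.* Identity (3) still holds. Let $V=\sum_tv_t$. The argument for (4), followed by Cauchy–Schwarz, gives
$$|I|-\sum_t\ell_t(U_t)\le\langle\bar U,V\rangle+\sum_t\langle U_t-\bar U,v_t\rangle\le\sqrt C\,\Big(\|V\|^2+\sum_t\|v_t\|^2\Big)^{1/2}.$$
By (5) with $n_t=\emptyset$, the quantity in parentheses equals $2\sum_{t\in I}(z_t+\beta_t)$. As in (6), this is at most $4B_T$. ∎

## C Details of Logistic Loss (Section 4)

*Proof of Theorem 7.* With full information set $\pi_t=1$, so that (7) is just (5). In both settings $1/\pi_t\le\kappa$. Put
$$p_t=\sigma_t(y_t),\qquad r_t=1-p_t,\qquad c_t=\frac{\eta}{\lambda^2}\big(\kappa\|x_t\|^2+2\delta_t\big).$$
Then $c_t\le\beta_t$ because $2\lambda>1$, and $1+c_t\le1/\lambda$ by the choice of $\eta$.

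We have $\|e_{y_t}-\sigma_t\|^2=r_t^2+\sum_{k\ne y_t}\sigma_t(k)^2\le2r_t^2$, and every $r_s\le1$. The last two terms in the summand of (7) therefore total at most $\eta r_tc_t$. Convexity and $\langle U,V\rangle\le\frac12\|U\|^2+\frac12\|V\|^2$ now give
$$\eta\,\mathbb E\sum_t\big(\ell_t(W_t)-\ell_t(U)\big)\le\mathbb E\Big[\langle U,V\rangle-\sum_t\langle W_t,v_t\rangle\Big]\le\tfrac12\|U\|^2+\eta\,\mathbb E\sum_tr_tc_t .$$

Let $\mu_t$ be the probability of a mistake in round $t$, given $W_t$ and no exploration. Since $\mathbb E[M_T]\le\mathbb E\sum_t\mu_t+\gamma T$, the first claim follows once we show
$$\mu_t+r_tc_t\le\ell_t(W_t).$$

If $a_t=1$ or $y_t^\star=y_t$, then $\mu_t\le r_t$, and $r_t(1+c_t)\le r_t/\lambda\le-\ln(p_t)/\lambda=\ell_t(W_t)$.

Otherwise $\mu_t=1$, and $y_t^\star$ outscores $y_t$ by more than $\beta_t$. Hence $r_t/p_t\ge e^{\beta_t}\ge1+c_t$, which gives $r_t-p_t\ge r_tc_t/(1+c_t)\ge\lambda r_tc_t$. Using $\ln u\le u-1$,
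$$\ell_t(W_t)=1-\frac{\ln(2p_t)}\lambda\ge1+\frac{r_t-p_t}{\lambda}\ge1+r_tc_t .$$

For the second claim let $Q=KX^2R^2/(2\lambda(1-\lambda))$, so that $\gamma=\min\{1,\sqrt{Q/T}\}$. If $\gamma<1$, the part of the surrogate regret bound not involving $D$ is at most $Q/\gamma+\gamma T=2\sqrt{QT}$, as required. If $\gamma=1$, then $M_T\le T\le\sqrt{QT}$. ∎

**Remark C.1.** The proofs of Theorems 7 and 8 in RMV bound the delay terms by a quantity with no factor $1-p_t$. They then divide the inequality by $1-p_t$ while leaving that quantity unchanged. The estimate $\|e_{y_t}-\sigma_t\|\le\sqrt2\,(1-p_t)$ used above supplies the missing factor, so both theorems hold as stated.
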